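# Axioms for group stit logic with partial independence of agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group STIT (sees to it that) logic has no finite axiomatisation once three agents choose independently. This paper determines how much independence a finite axiomatisation can tolerate. We fix finitely many agents and the atemporal language with a stit operator for every coalition, and we allow any set of assumptions of the form "every joint choice of $C$ is compatible with every joint choice of $D$". The resulting logic is finitely axiomatisable, as a normal modal logic, if and only if the assumptions, closed under the usual rules for independence, split into blocks that share no independent pair of agents. Each block must consist either of one assumption with all its weakenings, or of all proper weakenings of an assumption about exactly four agents. In these cases we give strongly complete Sahlqvist axioms. In particular, pairwise independence is finitely axiomatisable for any finite number of agents. The strategic fragment, by contrast, is finitely axiomatisable under every set of such assumptions.

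## 1 Introduction

Stit theory describes an action by the set of histories that it leaves open [3]. Its characteristic postulate is *independence of agents*: whatever the agents choose at a moment, their choices can be carried out together. For individual agents the resulting logic has simple axioms [1, 3]. Horty [12] extended the theory to groups, and Herzig and Schwarzentruber [11] showed that with three or more agents the group logic is not finitely axiomatisable. Without independence, the same language gives the logic of distributed knowledge with a universal modality, which is finitely axiomatisable by the methods of [6].

Several responses have been studied. One can restrict the coalitions in the language [19], or revise the treatment of group agency [16]. One can keep only statements of ability, as in Khaitovich's strategic fragment [15]. In coalition logic, Li and Ju have dropped independence altogether; see [5] for an account and further results. Independence has also been added as an atomic formula to local logics of dependence [2, 10].

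Our question comes from a detail of [15]. The frames of that paper require compatibility of the choices of any *two* agents, whereas its axiom (Ind) speaks of *all* agents. These conditions differ. If three agents each choose a bit and only profiles of even sum are possible, the first holds and the second fails. So independence comes in degrees, and one may ask which of them are responsible for the loss of finite axiomatisability.

We answer this for every set of independence assumptions between coalitions (Theorem 2.5). The answer is not monotone in the amount of independence. Finite axiomatisability can fail although no three agents are jointly independent, and it can return when an assumption is added. There are also two exceptional positive configurations, both on four agents.

The completeness proof combines the unravelling used for distributed knowledge [6] with the step-by-step construction for products of modal logics [7]. The pigeonhole arguments in the negative part are in the tradition of Hughes [13] and Kikot [17]. The case of three jointly independent agents is the known one, and rests on Johnson's theorem [14].

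## 2 Basic theory of *sees to it that* with partial independence

Fix a finite set $Ags$ of agents and countably many propositional variables. We write unions by juxtaposition, so $aC$ means $\{a\}\cup C$. The language is
$$\phi ::= p \mid \neg\phi \mid \phi\lor\phi \mid \Box_C\phi \qquad (C\subseteq Ags).$$
Here $\Box_C$ is the group operator $[stit]_C$, its dual is $\Diamond_C$, and $\Box=\Box_\emptyset$ is historical necessity. Ability is defined by $[C]\phi:=\Diamond\Box_C\phi$.

**Definition 2.1 (Frames).** A *frame* is a tuple $\langle W,\{\sim_i\}_{i\in Ags}\rangle$, where $W\neq\emptyset$ and each $\sim_i$ is an equivalence relation on $W$. The $\sim_i$-class of $w$ is the *action* of $i$ at $w$. We put ${\sim_C}=\bigcap_{i\in C}{\sim_i}$, with $\sim_\emptyset$ universal. Under a valuation, $\Box_C\phi$ holds at $w$ iff $\phi$ holds at every $v\sim_C w$.

The histories through a moment of a branching time model form a frame. Conversely, every frame arises at the root of a tree with one leaf for each world. Since the language has no tense operators, nothing is lost by working with frames.

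**Definition 2.2 (Patterns).** For disjoint $C,D$, the *statement* $C\perp D$ holds in a frame if for all $u,v$ there is $w$ with $w\sim_C u$ and $w\sim_D v$. It is *trivial* if $C$ or $D$ is empty. A *pattern* is a set $\Sigma$ of statements that contains the trivial ones and is closed under:

- *symmetry*: from $C\perp D$ infer $D\perp C$;
- *weakening*: from $C\perp D$ infer $C'\perp D$ for $C'\subseteq C$;
- *exchange*: from $X\perp Y$ and $XY\perp Z$ infer $X\perp YZ$.

A *$\Sigma$-frame* satisfies all statements of $\Sigma$, and $L(\Sigma)$ is the set of formulas valid in all $\Sigma$-frames.

These are the rules of Geiger, Paz and Pearl [8]. They are sound, so any set of statements has the same frames as the pattern it generates. When $\Sigma$ is fixed, we write $C\perp D$ for membership in $\Sigma$, and call agents $a,b$ *independent* if $a\perp b$.

A logic is *finitely axiomatisable* if it is the least normal modal logic containing some finite set of formulas. The rules are modus ponens, necessitation and uniform substitution.

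**Definition 2.3 (Regular patterns).** A *box* is a pair $\{B,B'\}$ of disjoint non-empty coalitions. A pair $(C,D)$ *lies in* the box if $C\subseteq B$ and $D\subseteq B'$, or the other way round. The box is

- *solid* if $B\perp B'$;
- *hollow* if $B\not\perp B'$, but $C\perp D$ whenever $C\subseteq B$, $D\subseteq B'$ and $CD\neq BB'$.

The pattern $\Sigma$ is *regular* if there is a family of boxes, called *blocks*, such that:

1. each block is solid, or is hollow with exactly four agents;
2. each non-trivial statement of $\Sigma$ lies in a block;
3. no pair $(\{b\},\{c\})$ lies in two blocks.

Different blocks may share agents. Up to renaming, there are two kinds of hollow block. They are generated by
$$\{ab\perp c,\ ad\perp c,\ bd\perp c\}\quad\text{and}\quad\{ab\perp c,\ ab\perp d,\ a\perp cd,\ b\perp cd\}.$$

**Lemma 2.4.** In a regular pattern, two agents on the same side of a block are not independent.

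*Proof.* Suppose $b,b'\in B$ are independent, and take $c\in B'$. Then $bb'\perp c$, so $b\perp b'c$ by exchange. The block of this statement contains $(b,c)$, so it is $\{B,B'\}$. But it puts $b$ and $b'$ on opposite sides. ∎

**Theorem 2.5 (Main theorem).** $L(\Sigma)$ is finitely axiomatisable if and only if $\Sigma$ is regular.

The two directions are Theorems 3.4 and 4.6. Here are some instances.

- Any set of statements $a\perp b$ between single agents generates a regular pattern. So the full group logic of the pairwise independent frames of [15] is finitely axiomatisable.
- Suppose that, among $r$ agents, any $k$ are jointly independent of one further agent $c$, where $1\le k\le r$, and that nothing else is assumed. The logic is finitely axiomatisable exactly when $k=1$, $k=r$, or $(k,r)=(2,3)$.
- Impose $ab\perp c$, then $bd\perp c$, then $ad\perp c$, then $a\perp b$. The first and third logics in this chain are finitely axiomatisable. The second and fourth are not.

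## 3 Axioms for partial independence

### 3.1 The strategic fragment

The strategic fragment has only $\Box$ and the operators $[C]$. Its axioms depend on the pattern through a single scheme.

| Name | Axiom or rule |
|---|---|
| (PL), (S5) | propositional logic, and S5 for $\Box$ |
| (Emp) | $[\emptyset]\phi\leftrightarrow\Box\phi$ |
| (Mon) | $\Box(\phi\to\psi)\to([C]\phi\to[D]\psi)$, for $C\subseteq D$ |
| (D) | $\neg[C]\bot$ |
| (Nec) | $[C]\phi\to\Box[C]\phi$ |
| (Sup) | $[C]\phi\land[D]\psi\to[CD](\phi\land\psi)$, for $C\perp D$ in $\Sigma$ |
| Rules | modus ponens, and necessitation for $\Box$ |

*Table 1. Axioms for the strategic fragment.*

A frame validates (Sup) for $C,D$ iff it satisfies $C\perp D$. For the non-obvious direction, let $\phi$ and $\psi$ define a $\sim_C$-class and a $\sim_D$-class. Thus choosing a pattern amounts to choosing which instances of Pauly's superadditivity law [18] to keep.

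**Proposition 3.1.** For every pattern $\Sigma$, Table 1 is sound and strongly complete for the strategic fragment over $\Sigma$-frames.

*Proof.* See the Appendix. ∎

### 3.2 Axioms for regular patterns

Let $\Sigma$ be regular, with a fixed family of blocks.

| Name | Axiom |
|---|---|
| (S5) | S5 for every $\Box_C$ |
| (Incl) | $\Box_C\phi\to\Box_D\phi$, for $C\subseteq D$ |
| (Com) | $\Diamond_{EF}\phi\to\Diamond_{CF}\Diamond_{ED}\phi$, for $C\perp D$, $E\subseteq C$, $F\subseteq D$ |
| (Hol) | $\phi\land\Diamond_{kl}\psi\to\Diamond_{il}\big(\Diamond_{jl}\psi\land\Diamond_{ij}(\Diamond_{ik}\phi\land\Diamond_{jk}\psi)\big)$, for each hollow block $\{B,B'\}$ with $i\in B$, $j\in B'$ and remaining agents $k,l$ |

*Table 2. Axioms for $L(\Sigma)$, over the basic normal modal logic.*

These are Sahlqvist axioms. Write $\approx_C$ for the accessibility relation of $\Box_C$. Over equivalence relations, the last two correspond to:

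- **(com)** if $p\approx_{EF}q$, then $p\approx_{CF}z\approx_{ED}q$ for some $z$;
- **(hol)** if $p\approx_{kl}q$, then there are $y,z$ with $y\approx_{il}p$, $y\approx_{jl}q$, $z\approx_{ik}p$, $z\approx_{jk}q$ and $y\approx_{ij}z$.

**Definition 3.2 (Pseudo-frames).** A *pseudo-frame* is a non-empty set $P$ with equivalence relations $\approx_C$, for $C\subseteq Ags$, such that $\approx_\emptyset$ is universal and ${\approx_D}\subseteq{\approx_C}$ whenever $C\subseteq D$. It is *$\Sigma$-realisable* if there is a map $\ell$ from a $\Sigma$-frame to $P$ such that, for all $C$:

- *(forth)* $u\sim_C v$ implies $\ell(u)\approx_C\ell(v)$;
- *(back)* $\ell(u)\approx_C q$ implies $q=\ell(v)$ for some $v\sim_C u$.

Such an $\ell$ is a surjective bounded morphism. So a set of formulas satisfiable in $P$ is satisfiable in a $\Sigma$-frame.

**Lemma 3.3 (Unravelling).** If $\Sigma$ is regular, then every countable pseudo-frame satisfying (com) and (hol) is $\Sigma$-realisable.

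*Proof.* See the Appendix. ∎

**Theorem 3.4 (Soundness and completeness).** If $\Sigma$ is regular, then Table 2 is sound and strongly complete for $\Sigma$-frames.

*Proof.* For (com), let $u\sim_{EF}v$. Any $w$ with $w\sim_C u$ and $w\sim_D v$ is a witness. For (hol), let $u\sim_{kl}v$, and combine the actions of $B$ at $u$ with those of $B'$ at $v$. This profile agrees with $u$ on $ikl$ and with $v$ on $jkl$. As the block is hollow, its restrictions to $ijl$ and $ijk$ occur at some worlds $y$ and $z$. These are witnesses.

For completeness, extend a consistent set to a point of the canonical model. By Sahlqvist's theorem [4], the submodel generated by this point is based on a pseudo-frame satisfying (com) and (hol). Take a countable elementary submodel containing the point, and apply Lemma 3.3. ∎

## 4 Irregular patterns are not finitely axiomatisable

### 4.1 Reduction to three obstructions

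For $S\subseteq Ags$, let $\Sigma|S$ be the pattern on $S$ consisting of the statements of $\Sigma$ that mention only agents in $S$.

**Lemma 4.1.** If $L(\Sigma)$ is finitely axiomatisable, then so is $L(\Sigma|S)$.

*Proof.* Translate $\Box_C$ as $\Box_{C\cap S}$. A $\Sigma|S$-frame becomes a $\Sigma$-frame when $\sim_i$ is made universal for $i\notin S$. Hence the translated axioms belong to $L(\Sigma|S)$. Every formula of $L(\Sigma|S)$ belongs to $L(\Sigma)$, and translating its derivation derives it from the translated axioms. ∎

Call $a,b,c$ a *triple* if $a\perp b$ and $ab\perp c$. The next lemma is essentially the result of [11]. We use the theorem that the product logic $\mathbf{S5}^3$ is not finitely axiomatisable [14].

**Lemma 4.2.** If $\Sigma$ has a triple, then $L(\Sigma)$ is not finitely axiomatisable.

*Proof.* By Lemma 4.1 we may assume $Ags=abc$. Every profile of actions then occurs in each $\Sigma$-frame. Suppose that $\alpha$ axiomatises $L(\Sigma)$. Translate $\Box_C$ as the string of boxes of $\mathbf{S5}^3$ for the coordinates outside $C$. The translation of $\alpha$ belongs to $\mathbf{S5}^3$.

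Given $\phi\in\mathbf{S5}^3$, obtain $\phi'$ by reading its $i$-th box as $\Box_{Ags\setminus i}$. Then $\bigwedge_p\Box(p\to\Box_{Ags}p)\to\phi'$, with $p$ ranging over the variables of $\phi$, belongs to $L(\Sigma)$. Indeed, under the antecedent the quotient by $\sim_{Ags}$ is a model on a full product. The translation of this formula is equivalent to $\phi$ in the basic normal logic. So the translation of $\alpha$ axiomatises $\mathbf{S5}^3$, a contradiction. ∎

From now on $\Sigma$ has no triple. By weakening, we then have:

> (∗) Two agents on the same side of a non-trivial statement are not independent.

In the next lemma, the named sets and agents are pairwise disjoint, and $C,D$ are non-empty.

**Lemma 4.3.** An irregular pattern without triples contains one of the following obstructions.

- **(O1)** $a\perp De$; $ax\perp e$ for all $x\in C$; $aC\not\perp D$; and no two members of $C$ are independent. Its box is $B=aC$, $B'=De$.
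- **(O2)** $C\perp c$; $xe\perp c$ for all $x\in Cd$; $Cd\not\perp c$; and either $|C|=1$ or no member of $C$ is independent of $d$. Its box is $B=Cde$, $B'=\{c\}$.
- **(O3)** A hollow box $\{B,B'\}$ with at least five agents.

*Proof.* Suppose there is no obstruction. Taking $C$ and $D$ to be singletons gives, for distinct agents:

1. $ax\perp e$ and $a\perp de$ imply $ax\perp d$;
2. $ae\perp c$ and $de\perp c$ imply $ad\perp c$.

For independent $b,c$, put
$$B=\{b\}\cup\{x\neq b: bx\perp c\},\qquad B'=\{c\}\cup\{y\neq c:b\perp cy\}.$$
These sets are disjoint by (∗). By (1), $bx\perp y$ for all $x\in B$ and $y\in B'$. By (2), $xx'\perp y$ for all $x,x'\in B$ and $y\in B'$. Symmetrically, $x\perp yy'$ for all $x\in B$ and $y,y'\in B'$. So every pair lying in this box and involving at most three agents is in $\Sigma$.

It follows that the box obtained from any $(x,y)\in B\times B'$ includes $\{B,B'\}$. Exchanging the roles of $(x,y)$ and $(b,c)$ shows that the two boxes are equal. Also, every statement with $b$ and $c$ on opposite sides lies in this box. These boxes therefore satisfy conditions 2 and 3 of Definition 2.3.

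Since $\Sigma$ is irregular, one of them is neither solid nor hollow on four agents. Each minimal pair that lies in it and is not in $\Sigma$ is a hollow box with at least four agents. As (O3) is absent, each has exactly four. Hence $BB'$ has at least five agents. Up to symmetry, there are two cases.

- Some missing pair has the form $xx'a\not\perp y$, with $x,x',a\in B$. Take a fifth agent $e$ of the box, and put $C=xx'$. If $e\in B$, we get (O2) with $d=a$ and $c=y$. If $e\in B'$, we get (O1) with $D=\{y\}$.
- No missing pair has three agents on one side and one on the other. Then some missing pair has the form $ax\not\perp D$ with $|D|=2$, and we may take a fifth agent $e$ on the side of $D$. Since $a\perp De$, we get (O1) with $C=\{x\}$.

The non-independence conditions hold by (∗). Both cases are contradictory. ∎

Fix an obstruction. By Lemma 4.1 we may assume that $Ags=S:=BB'$.

By (∗), neither side of its box contains two independent agents, so every non-trivial statement lies in the box. There is one possible exception: in (O2) with $C=\{a\}$, we may have $a\perp d$. We call this the *exceptional case*. A statement separating $a$ from $d$ then contains neither $e$ nor $c$, again by (∗). So $a\perp d$ is, up to symmetry, the only non-trivial statement outside the box.

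### 4.2 Systems of records

We build pseudo-frames from finitely many *registers*. Each register has a finite range and a non-empty *scope* included in $S$.

A *record* consists of a set $G\subseteq S$, its *support*, and a value for each register whose scope is included in $G$. Agents in $G$ are *active* and the others are *idle*. The restriction $p|_E$ has support $G\cap E$ and keeps the values that remain defined. A record *extends* each of its restrictions.

A *system* is a non-empty set of records closed under restriction. It is a finite pseudo-frame, with
$$p\approx_E q\iff p|_E=q|_E .$$
In a realisation of a system, the action of an agent determines whether that agent is active. Likewise, the actions of the agents in the scope of a register determine its value.

**Lemma 4.4 (Criterion).** Suppose that for every $N$ there is a system $\mathcal P$ that is not $\Sigma$-realisable and has the following property. For every colouring $t$ of $\mathcal P$ with $N$ colours, there are a $\Sigma$-realisable system $\mathcal Q$ and a support-preserving map $\mu:\mathcal Q\to\mathcal P$ such that:

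- **(M1)** $t(\mu(q|_E))=t(\mu(q)|_E)$ for all $q$ and $E$;
- **(M2)** if $p\in\mathcal P$ extends $\mu(q)$, then $p=\mu(q')$ for some $q'\in\mathcal Q$ extending $q$.

Then $L(\Sigma)$ is not finitely axiomatisable.

*Proof.* Suppose that $\alpha$ axiomatises $L(\Sigma)$. Let $N$ be the number of sets of subformulas of $\alpha$, and take the corresponding $\mathcal P$.

Introduce a variable $x_p$ for each $p\in\mathcal P$. Let $\chi$ say, under $\Box$, that exactly one $x_p$ holds, that $x_p\to\Diamond_E x_q$ when $p\approx_E q$, and that $x_p\to\neg\Diamond_E x_q$ otherwise. This Jankov–Fine formula is satisfiable in $\mathcal P$, and a model of it on a $\Sigma$-frame would realise $\mathcal P$. Thus $\neg\chi\in L(\Sigma)$ fails in $\mathcal P$. Consequently $\alpha$ fails in $\mathcal P$ under some valuation.

Let $t(p)$ be the set of subformulas of $\alpha$ true at $p$. Take $\mathcal Q$ and $\mu$, and pull the valuation back along $\mu$. We show by induction that each subformula holds at $q$ iff it holds at $\mu(q)$. Only $\Box_E\psi$ needs attention. By (M1), its truth value at $\mu(q)$ equals its truth value at $\mu(q|_E)$.

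If it is true there and $q'\approx_E q$, then it is true at $\mu(q')$, because $q'|_E=q|_E$. Hence $\psi$ holds at $\mu(q')$, and so at $q'$.

If it is false there, then $\psi$ fails at some $p$ with $p|_E=\mu(q|_E)$. By (M2), $p=\mu(q')$ for some $q'$ extending $q|_E$. As $\mu$ preserves supports, $q'|_E=q|_E$. So $\Box_E\psi$ fails at $q$.

Finally, (M2) at the empty record shows that $\mu$ is surjective. Thus $\alpha$ fails in $\mathcal Q$, and therefore in a $\Sigma$-frame. This is a contradiction. ∎

Call $G\subseteq S$ *visible* if $(G\cap B)\perp(G\cap B')$. The *visible part* of a system consists of its records with visible support, and is again a system.

A system *has corners* if the following holds for all $G\subseteq S$, $i\in G\cap B$ and $j\in G\cap B'$. Any two of its records with supports $G\setminus i$ and $G\setminus j$ that agree on $G\setminus ij$ have a common extension in the system with support $G$.

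**Lemma 4.5.** If a system $\mathcal R$ has corners, then its visible part is realised by a frame satisfying all statements of $\Sigma$ that lie in the box.

*Proof.* We first check (com) for $B\perp B'$. Let $p\approx_{EF}q$, with $E\subseteq B$ and $F\subseteq B'$. Start from $p|_{EF}$. List the active agents of $p$ in $B\setminus E$, and the active agents of $q$ in $B'\setminus F$.

We define records $z_{k,l}$ in which the first $k$ agents of the first list and the first $l$ of the second have been added to the support. Take $z_{k,0}$ and $z_{0,l}$ to be restrictions of $p$ and $q$. Obtain $z_{k,l}$ from $z_{k-1,l}$ and $z_{k,l-1}$ by the corner property. The last record $z$ satisfies $p\approx_{BF}z\approx_{EB'}q$.

This also gives (com) for the weakenings of $B\perp B'$. The pattern generated by $B\perp B'$ is regular, so Lemma 3.3 gives a realisation $\ell$ of $\mathcal R$ by a frame satisfying $B\perp B'$.

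Keep only the worlds whose labels have visible support. The forth and back conditions survive. Let $C\perp D$ be a statement of $\Sigma$ in the box, and let $u,v$ be retained worlds. The original frame has $w$ with $w\sim_C u$ and $w\sim_D v$. By the back condition it also has $w'\sim_{CD}w$ with label $\ell(w)|_{CD}$, and $w'$ is retained. ∎

### 4.3 The three constructions

In each construction $m\ge2$, and $\mathcal R$ consists of all records that obey the listed constraints. A constraint applies to a record only if all its registers are defined there. The visible part of $\mathcal R$ is denoted by $\mathcal Q$.

When checking corners, the values to be chosen are those of the registers whose scopes contain both $i$ and $j$. Constraints that already apply on $G\setminus i$ or on $G\setminus j$ are inherited.

**Obstruction (O1).** Use the following registers, where $x$ ranges over $C$.

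| Register | $\kappa$ | $\rho_x$ | $r_x$ | $T$ | $T'$ |
|---|---|---|---|---|---|
| Scope | $a$ | $ae$ | $xe$ | $aD$ | $CD$ |
| Range | $\{0,1\}$ | $\mathbb Z_m$ | $\mathbb Z_m$ | $\mathbb Z_m\cup\{\infty\}$ | $\mathbb Z_m\cup\{\infty\}$ |

The constraints are
$$\rho_x=r_x,\qquad T=T',\qquad T\neq\sum_{x\in C}\rho_x,\qquad T'\neq\sum_{x\in C}r_x .$$

Corners are filled as follows.

- If $j=e$ and $i=a$, put $\rho_x=r_x$ for $x\in C\cap G$. If $C\not\subseteq G$, choose the remaining $\rho_x$ to satisfy the first inequality, if it applies.
- If $j=e$ and $i=x\in C$, put $r_x=\rho_x$ when $a\in G$. Otherwise choose $r_x$ to satisfy the second inequality, if it applies.
- If $j\in D$, at most one of $T,T'$ is new. Copy it from the other if the other is defined, and otherwise set it to $\infty$.

All applicable equalities now hold. If $G\neq S$, an applicable inequality is either inherited or ensured by these choices. If $G=S$, one inequality is inherited from $G\setminus i$, and the equalities give the other. By Lemma 4.5, $\mathcal Q$ is $\Sigma$-realisable.

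Call a record of $\mathcal Q$ *ideal* if $\kappa=1$ and $T=\infty$. Let $\mathcal P$ be the system of non-ideal records of $\mathcal Q$.

We show that $\mathcal P$ is not $\Sigma$-realisable. In a realisation, take a world $u$ with support $aD$, $\kappa=0$ and $T=\infty$. The back condition gives $u_1\sim_a u$ with support $aC$, and then $u_2\sim_C u_1$ with support $aC$ and $\kappa=1$. Since $a\perp D$, there is $v$ with $v\sim_a u_2$ and $v\sim_D u$. Its value of $T$ is some $\delta\in\mathbb Z_m$.

The back condition next gives $w\sim_{aD}u$ with support $aDe$ and $\sum_x\rho_x=\delta$. For each $x\in C$, use $ax\perp e$ to combine the action of $e$ at $w$ with the actions of $ax$ at $u_1$, and also with those at $u_2$. The two resulting worlds agree on $xe$. They therefore have the same $r_x$, and hence the same $\rho_x$. The first agrees with $w$ on $ae$, so this common value is $\rho_x(w)$.

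Finally, $a\perp De$ gives $z$ with $z\sim_a u_2$ and $z\sim_{De}w$. By the preceding paragraph, $\rho_x(z)=\rho_x(w)$ for every $x$. Since $z\sim_{aD}v$, we get $T(z)=\delta=\sum_x\rho_x(z)$, which is forbidden.

**Obstruction (O2).** Use the following registers, where $x$ ranges over $C$.

| Register | $\kappa$ | $f_x$ | $g_x$ | $T$ |
|---|---|---|---|---|
| Scope | $e$ | $xc$ | $ec$ | $dc$ |
| Range | $\mathbb Z_m$ | $\{0,1\}$ | $\{0,1\}$ | $\mathbb Z_m\cup\{\infty\}$ |

The constraints are:

- $f_x\le g_x$ for each $x\in C$;
- if all $g_x=1$, then $T\neq\kappa$;
- if all $f_x=1$, then $T=\infty$.

In a corner we have $j=c$. If $i\in C$, put $f_i=0$. If $i=d$, put $T=\infty$. If $i=e$, put $g_x=f_x$ for $x\in C\cap G$ and $g_x=0$ otherwise. In this last case, if all $g_x=1$ and $d\in G$, then the inherited third constraint gives $T=\infty$, so the second holds. Thus $\mathcal R$ has corners. Outside the exceptional case, $\mathcal Q$ is $\Sigma$-realisable by Lemma 4.5.

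In the exceptional case, add to $\mathcal Q$ a new maximal record $o$ with support $ad$. Formally, we add a register with scope $ad$, equal to $1$ in $o$ and to $0$ wherever else it is defined. Modify the frame of Lemma 4.5 in three steps.

1. Take two copies of the frame. Identify corresponding actions of $c$, and keep those of the other agents distinct.
2. For each agent, merge all its idle actions into one.
3. For every active action of $a$ and active action of $d$ that do not occur together, add a world with these two actions, with $e$ and $c$ idle. Label it $o$.

The first two steps preserve the statements in the box and the forth and back conditions. For the second step, note that $p|_E$ depends only on which agents of $E$ are active and on their actions. After that step, the back condition allows us to make any agents idle while keeping the other actions. Hence the third step ensures $a\perp d$.

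If $E$ does not contain both $a$ and $d$, a new world agrees on $E$ with an old world labelled $o|_E$. If $E$ contains both, a new world is related only to itself. No side of a non-trivial statement contains both $a$ and $d$. So the statements in the box, the forth condition, and the back condition towards old records are preserved. The back condition towards $o$ holds because an active action can be paired with an active action from the other copy. Thus the enlarged $\mathcal Q$ is $\Sigma$-realisable.

In either case, call a record of $\mathcal Q$ *ideal* if $T=\infty$, and let $\mathcal P$ consist of the non-ideal records.

Suppose that $\mathcal P$ has a realisation. Take $u$ with support $Cc$ and all $f_x=1$. Take $u_1\sim_C u$ with support $Cd$ and label different from $o$. Since $d\perp c$, there is $v$ with $v\sim_d u_1$ and $v\sim_c u$. Let $T(v)=\delta\in\mathbb Z_m$. Take $u_2\sim_{Cd}u_1$ with support $Cde$ and $\kappa=\delta$.

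For each $x\in C$, the statement $xe\perp c$ gives a world agreeing with $u_2$ on $xe$ and with $u$ on $c$. There $f_x=1$, so $g_x=1$. Now $de\perp c$ gives a world agreeing with $u_2$ on $de$ and with $u$ on $c$. It has all $g_x=1$ and $T=\delta=\kappa$, which is forbidden.

**The map $\mu$ for (O1) and (O2).** Let $\tau$ be the scope of $T$. For an ideal $q$ and $\delta\in\mathbb Z_m$, let $q[\delta]$ result from setting $T=\delta$.

A visible support containing $\tau$ cannot include $C$. Hence the only constraint on $T$ that can apply to a visible record is the inequality involving $e$. This has two consequences.

- For ideal $q$, we have $q[\delta]\in\mathcal P$ for all $\delta$ with at most one exception. An exception requires $e$ to be active, and is determined by $q|_{\tau e}$.
- If $p\in\mathcal P$ extends $q[\delta]$, then $p=q'[\delta]$ for an ideal $q'$ extending $q$.

The number of ideal records in which $e$ is idle is a constant $K$ independent of $m$. Given $N$, take $m>N^K$. For any colouring $t$ with $N$ colours, there are $\delta\neq\delta'$ such that
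$$t(q[\delta])=t(q[\delta'])\quad\text{for every ideal } q \text{ in which } e \text{ is idle.}$$
Let $\mu$ be the identity on $\mathcal P$. For ideal $q$, put $\mu(q)=q[\delta]$ if this belongs to $\mathcal P$, and $\mu(q)=q[\delta']$ otherwise.

Conditions (M1) and (M2) are immediate for $q\in\mathcal P$, so let $q$ be ideal. If $\tau\not\subseteq E$, then $\mu(q|_E)=\mu(q)|_E$. The same equality holds if the support of $q|_E$ contains $\tau e$, because the same replacement is chosen for $q$ and $q|_E$. In the remaining case, the two records have the same colour by the choice of $\delta,\delta'$. This proves (M1).

For (M2), let $p$ extend $\mu(q)$, and let $q'$ be the ideal record obtained from $p$ by resetting $T=\infty$. If $\mu(q)=q[\delta]$, then $q'[\delta]=p\in\mathcal P$, so $\mu(q')=p$. Otherwise $q[\delta]\notin\mathcal P$. Then $q'[\delta]\notin\mathcal P$, so $\mu(q')=q'[\delta']=p$.

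**Obstruction (O3).** Here the visible sets are exactly the proper subsets of $S$. Choose $a\in B$, $c\in B'$ and three further agents, named $1,2,3$. For distinct $x,y\in\{1,2,3\}$, use the following registers.

| Register | $f_x$ | $g_x$ | $s_{xy}=s_{yx}$ |
|---|---|---|---|
| Scope | $S\setminus ax$ | $S\setminus cx$ | $S\setminus xy$ |
| Range | $\{0,1\}$ | $\{0,1\}$ | $\mathbb Z_m$ |

Let $\mathcal P$ consist of the visible records obeying
$$\begin{aligned}
f_1=g_1=1&\ \Rightarrow\ s_{12}=s_{13},\\
f_2=g_2=1&\ \Rightarrow\ s_{12}=s_{23},\\
f_3=g_3=1&\ \Rightarrow\ s_{13}\neq s_{23}.
\end{aligned}$$
Constraint $x$ applies exactly to supports containing $S\setminus x$.

Suppose that $\mathcal P$ has a realisation. Take $u$ with support $S\setminus c$ and all $g_x=1$. No register is defined on $S\setminus ac$, so there is $v\sim_{S\setminus ac}u$ with support $S\setminus a$ and all $f_x=1$. Combine the actions of $B$ at $u$ with those of $B'$ at $v$. This profile agrees with $u$ on $S\setminus c$ and with $v$ on $S\setminus a$.

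Since the box is hollow, the restriction of this profile to $S\setminus x$ occurs at a world $w_x$, for $x=1,2,3$. At $w_x$ we have $f_x=g_x=1$, and $w_x,w_y$ have the same $s_{xy}$. The three constraints are now contradictory. So $\mathcal P$ is not $\Sigma$-realisable.

Given $N$, take $m>N$. For any colouring with $N$ colours, two records with support $S\setminus\{2,3\}$ have the same colour. Let their values of $s_{23}$ be $\delta\neq\delta'$. Define $\mathcal R$ by the same constraints, on all supports, except that the third also allows $s_{13}=s_{23}=\delta$.

To check corners, only the following supports matter.

- Let $G=S\setminus x$ with $x\in\{1,2,3\}$. At most two of its four registers are given. If $f_x$ and $g_x$ are both given, choose the other two values to satisfy constraint $x$. Otherwise set one of $f_x,g_x$ that is not given to $0$.
- Let $G=S$ and $\{i,j\}=\{a,c\}$. No $s_{xy}$ is given, and we set all three to $\delta$.
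- Let $G=S$ and $\{i,j\}\ne\{a,c\}$. Say $a\notin\{i,j\}$; the other case uses $g_x$ in place of $f_x$. Constraint $x$ is inherited if $x\in\{i,j\}$. For every other $x$, the register $f_x$ is not given, and we set it to $0$.

Hence $\mathcal Q$ is $\Sigma$-realisable. It consists of $\mathcal P$ and one further record $q^*$, which has support $S\setminus\{3\}$, $f_3=g_3=1$ and $s_{13}=s_{23}=\delta$.

Let $\mu$ be the identity on $\mathcal P$, and obtain $\mu(q^*)$ by changing $s_{23}$ to $\delta'$. The proper restrictions of $q^*$ and $\mu(q^*)$ coincide except on $S\setminus\{2,3\}$, where they have the same colour. This gives (M1). Condition (M2) holds because $\mu(q^*)$ has no proper extension in $\mathcal P$.

**Theorem 4.6.** If $\Sigma$ is not regular, then $L(\Sigma)$ is not finitely axiomatisable.

*Proof.* If $\Sigma$ has a triple, use Lemma 4.2. Otherwise Lemma 4.3 supplies an obstruction. The constructions above verify the hypothesis of Lemma 4.4 for the restriction of $\Sigma$ to the agents of that obstruction. Lemma 4.1 completes the proof. ∎

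## 5 Conclusion and further research

We have classified the sets of superadditivity laws under which atemporal group stit logic, with finitely many agents, is finitely axiomatisable. Three jointly independent agents are only one of four obstructions. When all four are absent, the schemes (Com) and (Hol) suffice. The strategic fragment is insensitive to this boundary.

Several questions remain. Our negative proofs do not provide transparent infinite axiomatisations for irregular patterns, and they do not exclude finite calculi with non-standard rules. Our frames allow arbitrarily many actions, and a bound on the number of choices would change the problem. It would also be interesting to know whether regular patterns remain finitely axiomatisable when knowledge operators, such as those proposed in [15], connect different moments.

## Appendix

### Proof of Lemma 3.3

Fix a countable pseudo-frame $P$ satisfying (com) and (hol).

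**Matrices.** Let $\{B,B'\}$ be a block. Its *cells* are all subsets of $BB'$ if it is solid, and all proper subsets if it is hollow. A *matrix* assigns to each cell $G$ a point $\theta_G\in P$, so that $\theta_G\approx_H\theta_H$ whenever $H\subseteq G$.

Write $\theta\equiv_H\eta$ if $\theta_G\approx_G\eta_G$ for every cell $G\subseteq H$. This is an equivalence relation. Write $\bar p$ for the constant matrix with value $p$.

*Claim.* If $E\subseteq B$, $F\subseteq B'$ and $\theta\equiv_{EF}\eta$, then some matrix $\zeta$ satisfies $\zeta\equiv_{BF}\theta$ and $\zeta\equiv_{EB'}\eta$.

For a solid block, apply (com) to $\theta_{BB'}$ and $\eta_{BB'}$, and take the constant matrix at the resulting point.

Now let the block be hollow. If $E=B$, take $\zeta=\eta$. If $F=B'$, take $\zeta=\theta$. Otherwise choose $i\in B\setminus E$ and $j\in B'\setminus F$, and put $B_1=B\setminus i$ and $B'_1=B'\setminus j$. Thus $B_1B_1'=kl$, where $k,l$ are the other two agents.

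Let $p=\theta_{BF}$ and $q=\eta_{EB'}$, so that $p\approx_{EF}q$. Applying (com) for $B\perp B'_1$, and then for $B_1\perp B'$, gives $p',q'$ with
$$p\approx_{BF}p'\approx_{EB'_1}q,\qquad p'\approx_{kl}q'\approx_{EB'}q .$$
Apply (hol) to $p',q'$, obtaining $y,z$. Assign $p',q',y,z$ to the maximal cells $ikl$, $jkl$, $ijl$, $ijk$ respectively. Any two of these points agree on the intersection of their cells. Give each smaller cell the value of a maximal cell containing it. This defines the required matrix and proves the claim.

**Networks.** A *network* is a finite set of nodes. Each node $u$ has a label $\ell(u)\in P$ and an action $u_i$ for every agent. We write $u_G=v_G$ when two nodes have the same actions on $G$. For each block $\{B,B'\}$, the network also has two trees $T_B,T_{B'}$ on its nodes, and a matrix $\theta(u,v)$ for each ordered pair of nodes. We require:

- **(N1)** $u_G=v_G$ implies $\ell(u)\approx_G\ell(v)$, for all $G\subseteq Ags$;
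- **(N2)** $u_E=u'_E$ and $v_F=v'_F$ imply $\theta(u,v)\equiv_{EF}\theta(u',v')$, for $E\subseteq B$ and $F\subseteq B'$;
- **(N3)** $\theta(u,u)=\overline{\ell(u)}$;
- **(N4)** for $i\in B$, the nodes with a given action of $i$ are connected in $T_B$, and likewise for $B'$.

Start with a single node. There are two kinds of requirement, each met by adding a node $w$ with a label $q$. Actions not specified below are fresh.

*Witness requirement.* Given $u$, $G$ and $q\approx_G\ell(u)$, put $w_G=u_G$. Condition (N1) is preserved, since $w$ can agree with an old node only within $G$.

*Independence requirement.* Given $u,v$ and a non-trivial $C\perp D$, let $\theta$ refer to the block of this statement. By symmetry, assume that $C$ lies on its first side. Put $w_C=u_C$, $w_D=v_D$ and $q=\theta(u,v)_{CD}$. If an old node $s$ agrees with $w$ on $G$, then $G\subseteq CD$. By (N2) and (N3), $\theta(u,v)\equiv_G\overline{\ell(s)}$, so $q\approx_G\ell(s)$. Hence (N1) is preserved.

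It remains to extend the trees and matrices. For each block $\{B,B'\}$, we claim that there are old nodes $u_0,v_0$ and sets $E\subseteq B$, $F\subseteq B'$ such that
$$w_E=(u_0)_E,\qquad w_F=(v_0)_F,\qquad \theta(u_0,v_0)\equiv_{EF}\bar q,\tag{†}$$
and all other actions of $w$ on $BB'$ are fresh.

For a witness requirement, take $u_0=v_0=u$, $E=G\cap B$ and $F=G\cap B'$. For an independence requirement and its own block, take $u_0=u$, $v_0=v$, $E=C$ and $F=D$.

Any other block misses $C$ or misses $D$. Indeed, one side cannot meet both, by Lemma 2.4. Opposite sides cannot meet them, by condition 3 of Definition 2.3. If the block misses $D$, take $u_0=v_0=u$, $E=C\cap B$ and $F=C\cap B'$, and use $q\approx_C\ell(u)$. The other case is symmetric. This proves (†).

Attach $w$ as a leaf to $u_0$ in $T_B$ and to $v_0$ in $T_{B'}$. This preserves (N4). By (†) and the Claim, choose $\theta(w,v_0)$ with
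$$\theta(w,v_0)\equiv_{BF}\bar q,\qquad \theta(w,v_0)\equiv_{EB'}\theta(u_0,v_0).$$

Fill the rest of row $w$ by moving outwards from $v_0$ through the old tree $T_{B'}$. Suppose that $\theta(w,s)\equiv_{EB'}\theta(u_0,s)$ has been arranged. Let $s'$ be the next neighbour of $s$, and let $F'$ be the set of agents of $B'$ on which they agree. Then $\theta(w,s)\equiv_{EF'}\theta(u_0,s')$. The Claim gives $\theta(w,s')$ with
$$\theta(w,s')\equiv_{BF'}\theta(w,s),\qquad \theta(w,s')\equiv_{EB'}\theta(u_0,s').$$

Put $\theta(w,w)=\bar q$, so that $\theta(w,w)\equiv_{BF}\theta(w,v_0)$. Fill column $w$ in the symmetric way, moving outwards from $w$ through the enlarged tree $T_B$ and maintaining $\theta(s,w)\equiv_{BF}\theta(s,v_0)$.

Condition (N2) now holds whenever one argument is fixed and the other moves along an edge of its tree. By (N4), two nodes that agree on a subset of a side agree on it along the whole path between them. So (N2) holds in general.

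**The limit.** Each finite network has countably many requirements. Schedule them so that every requirement that arises is eventually met. In the union, put $u\sim_i v$ iff $u_i=v_i$. The independence requirements make this a $\Sigma$-frame. Condition (N1) is the forth condition for $\ell$, and the witness requirements give the back condition. ∎

### Proof of Proposition 3.1

Soundness is immediate. For completeness we adapt the voting construction familiar from coalition logic [9, 18].

We need one derived rule:
$$C_1\perp C_2,\quad D_1\perp D_2,\quad C_1C_2\perp D_1D_2\quad\Longrightarrow\quad C_1D_1\perp C_2D_2 .$$
Weakening, symmetry and exchange give $C_1\perp C_2D_1D_2$ and $D_1\perp C_2D_2$. One more exchange, with $X=C_2D_2$, $Y=D_1$ and $Z=C_1$, gives the conclusion.

Let $\Gamma$ be maximal consistent, and let $U$ be its class under the canonical relation of $\Box$. By (Nec) and S5, all members of $U$ contain the same formulas $[C]\phi$.

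A *tag* is a pair $(C,\phi)$ with $C\neq\emptyset$ and $[C]\phi\in\Gamma$. In a *profile*, each agent is either idle or uses a tag whose coalition contains it. A profile is *admissible* if, for every set $I$ of tags, the users of tags in $I$ and the users of tags outside $I$ form a statement of $\Sigma$.

For admissible $\pi$, let $\gamma(\pi,D)$ be the conjunction of all $\phi$ such that some tag $(C,\phi)$ with $C\subseteq D$ is used by every member of $C$. Admissibility, (Emp), (Sup) and (Mon) give $[D]\gamma(\pi,D)\in\Gamma$. By (D) and (Mon), some member of $U$ contains $\gamma(\pi,Ags)$.

Take as worlds the pairs $(\pi,\Delta)$ with $\pi$ admissible, $\Delta\in U$ and $\gamma(\pi,Ags)\in\Delta$. Two worlds are $\sim_i$-related if their profiles agree at $i$. A variable holds at $(\pi,\Delta)$ iff it belongs to $\Delta$.

If $C\perp D$, combine one admissible profile on $C$ with another on $D$, leaving the other agents idle. The derived rule shows that the result is admissible. So this is a $\Sigma$-frame.

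The second components occurring in the $\sim_D$-class of $(\pi,\Delta)$ are exactly the members of $U$ containing $\gamma(\pi,D)$. To obtain them all, make the agents outside $D$ idle. In particular, every member of $U$ occurs, which gives the truth lemma for $\Box$ and $[\emptyset]$.

For $D\neq\emptyset$, the induction hypothesis shows that $[D]\phi$ is true iff $\Box(\gamma(\pi,D)\to\phi)\in\Gamma$ for some admissible $\pi$. By (Mon), this implies $[D]\phi\in\Gamma$. Conversely, if $[D]\phi\in\Gamma$, let all members of $D$ use the tag $(D,\phi)$ and let the others be idle. The truth lemma follows, and $\Gamma$ is satisfied. ∎
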